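# FORTIFIED DESCENT IN MONOTROPIC PROGRAMMING WITH A CONSTANT IN PLACE OF n

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rockafellar's fortified test for minimizing a sum of $n$ closed convex functions of one variable over a subspace reads $n$ approximate subgradient intervals at a feasible point. It either finds a direction in which the cost drops by more than $\varepsilon$ or certifies that the point is $n\varepsilon$-optimal. We replace the factor $n$ by 10, using fewer than $3n$ intervals and at most $n$ linear programs, or by 4, using $n\lceil\log_2 n\rceil$ intervals and one linear program. The number of iterations that reduce a duality gap $\Delta$ to $\delta$ thereby falls from $n\Delta/\delta$ to $O(\log(\Delta/\delta))$. The directions need not be elementary, but each descent can be made in at most $d$ elementary steps, where $d$ is the dimension of the subspace. For a factor $K\ge5$, $2n+O(n/K)$ intervals suffice, while any deterministic test that sees only such intervals needs $2n-K-2$.

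## 1. INTRODUCTION

A descent method for a nonsmooth convex function needs a test that either promises a definite improvement or shows that little improvement remains. The $\varepsilon$-subgradient set provides a perfect test, but it is seldom available. For a separable function the corresponding sets of the individual terms are available, since they are intervals. The question is how much must be lost in working with them alone.

Let $n\ge2$, and let $f_1,\dots,f_n$ be closed proper convex functions on $R$ with conjugates $g_1,\dots,g_n$. Let $\mathcal C$ be a subspace of $R^n$ of dimension $d\ge1$, and put $\mathcal D=\mathcal C^\perp$. The monotropic programming problem and its dual are

$$\text{minimize } F(x)=\sum_{j=1}^n f_j(x_j)\ \text{ over } x\in\mathcal C,\tag{P}$$

$$\text{maximize } -G(v)=-\sum_{j=1}^n g_j(v_j)\ \text{ over } v\in\mathcal D.\tag{D}$$

A point of the subspace is *feasible* if the objective is finite there. Feasible pairs satisfy $F(x)+G(v)\ge0$, so both points are $\delta$-optimal if this sum is at most $\delta$. A vector $z\in\mathcal C$ is an *$\varepsilon$-descent direction* from $x$ if $F(x+tz)<F(x)-\varepsilon$ for some $t>0$. It is *elementary* if it is nonzero and has minimal support among the nonzero vectors of $\mathcal C$.

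By a *test with loss $K$* we mean a procedure that is given $\mathcal C$, a feasible $x$ and $\varepsilon>0$, reads finitely many of the $\eta$-subgradient intervals $\partial_\eta f_j(x_j)$ for indices $j$ and tolerances $\eta>0$ of its choice, and returns either

(a) a vector $v\in\mathcal D$ with $F(x)+G(v)\le K\varepsilon$, or

(b) an $\varepsilon$-descent direction from $x$.

Building on the $\varepsilon$-descent method of Bertsekas and Mitter [2], Rockafellar [15, §4] gave a test with loss $n$. It reads the $n$ intervals $\partial_\varepsilon f_j(x_j)$ and asks whether their product meets $\mathcal D$. The direction in (b) is elementary, and this is the descent theorem [15, Theorem 6]. The test yields a constructive proof that $\inf(P)=\sup(D)$ when either problem is feasible. It also yields a bound of $n\Delta/\delta$ iterations for reducing a duality gap $\Delta$ to $\delta$.

Halving $\varepsilon$ in stages lowers that bound to $O(n\log(\Delta/\delta))$ feasibility problems, each followed by as many as $n-d+1$ new intervals. The factor $n$ remains, and it reappears as the number of blocks in Bertsekas's extended monotropic programming [1].

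Later algorithms follow other routes. Hochbaum and Shanthikumar [12] solve logarithmically many linear programs, but their number of pieces per variable grows with $n$ times the largest subdeterminant. Tseng [16] analyzes an $\varepsilon$-out-of-kilter method, Bertsekas and Yu [3] prove convergence of polyhedral approximation schemes, and Chubanov [6] obtains a polynomial algorithm from a linear programming oracle. Closest in the number of oracle calls is the method of Dong, Jiang, Lee, Padmanabhan and Ye [8]. It minimizes Lipschitz sums of total dimension $n$ to relative accuracy $\epsilon$ with $O(n\log(n/\epsilon))$ ordinary subgradients. Its oracle is weaker than ours, but it needs Lipschitz and radius bounds. We know of no earlier test of the above kind with loss independent of $n$.

In §2 we show that $k$ intervals per variable and one linear program give loss $2n^{1/k}$. The main result, Theorem 2 in §3, is that adaptive choice of the tolerances gives any fixed loss $K>1$ with $O(n)$ intervals, and loss 10 with fewer than $3n$. In §4 we deduce an elementary descent theorem whose factor is arbitrarily close to the best possible, and an iteration bound free of $n$. We also treat integral network problems there. In §5 we show that, for deterministic tests, two intervals per variable is the threshold at which the loss can drop below the order of $n$.

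## 2. TOLERANCE LADDERS AND POLYHEDRAL MODELS

Fix a feasible $x$ and define

$$e_j(v_j)=f_j(x_j)+g_j(v_j)-x_jv_j\ \ge 0 .\tag{2.1}$$

The approximate subgradient sets are

$$\partial_\eta f_j(x_j)=\{v_j\mid e_j(v_j)\le\eta\},\qquad \partial_\varepsilon F(x)=\Big\{v\ \Big|\ \sum_j e_j(v_j)\le\varepsilon\Big\}.\tag{2.2}$$

Thus $\partial_\varepsilon F(x)$ is a union of boxes, one for each way of dividing $\varepsilon$ among the variables, as in Hiriart-Urruty's sum rule [11]. The loss $n$ comes from granting the whole of $\varepsilon$ to every variable.

We use the following fact [14, §23]. If $\varphi$ is closed, proper, convex and finite at $x$, and $\eta>0$, then $\partial_\eta\varphi(x)$ is nonempty and

$$\sup_{v\in\partial_\eta\varphi(x)}v\cdot z=\inf_{t>0}\frac{\varphi(x+tz)-\varphi(x)+\eta}{t}.\tag{2.3}$$

For $\varphi=F$ this gives the criterion of [2]: a vector $z\in\mathcal C$ is an $\varepsilon$-descent direction exactly when

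$$\sup\{v\cdot z\mid v\in\partial_\varepsilon F(x)\}<0.\tag{2.4}$$

For $\varphi=f_j$, write $\sigma_j(\eta,z_j)$ for the quantity (2.3). The right side shows that it is concave and nondecreasing in $\eta$, and that it is finite for every $\eta>0$ if it is finite for one.

Fix $\eta_0>0$ and $\rho>1$. A *ladder* for variable $j$ is a finite set of tolerances

$$\Lambda_j=\{\eta_0,\rho\eta_0,\rho^2\eta_0,\dots,y_j\},$$

whose *top* $y_j$ may depend on $j$. The intervals at these tolerances determine the functions

$$m_j(z_j)=\max_{\eta\in\Lambda_j}\,[\sigma_j(\eta,z_j)-\eta],\qquad M(z)=\sum_j m_j(z_j).\tag{2.5}$$

Each finite endpoint of an interval contributes an affine piece to $m_j$, and an infinite endpoint contributes a sign constraint on $z_j$. Hence

$$\text{minimize } M(z)\ \text{ over } z\in\mathcal C\tag{L}$$

is a linear program. It is feasible, since $M(0)=-n\eta_0$. Taking $t=1$ in (2.3) gives

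$$M(z)\le F(x+z)-F(x)\quad\text{for all } z\in R^n.\tag{2.6}$$

**Proposition 1:** *If $\inf(L)\ge-K\varepsilon$, then the optimal multipliers of* (L) *give $v\in\mathcal D$ with $F(x)+G(v)\le K\varepsilon$.*

*Proof:* Linear programming duality gives $v\in\mathcal D$ with $M(z)-v\cdot z\ge-K\varepsilon$ for all $z\in R^n$. By (2.6) and $v\cdot x=0$,

$$v\cdot(x+z)-F(x+z)\le K\varepsilon-F(x).$$

The supremum of the left side over $z$ is $G(v)$. ∎

When (L) has a low value, we want to verify (2.4). The next estimate does so for subgradients within reach of the ladders.

**Proposition 2:** *If $e_j(v_j)\le y_j$, then $v_jz_j\le m_j(z_j)+\eta_0+\rho\,e_j(v_j)$.*

*Proof:* Let $\eta$ be the least member of $\Lambda_j$ with $e_j(v_j)\le\eta$. Then $v_jz_j\le\sigma_j(\eta,z_j)\le m_j(z_j)+\eta$. Either $\eta=\eta_0$ or $\eta<\rho\,e_j(v_j)$. ∎

**Theorem 1:** *For every integer $k\ge1$ there is a test with loss $2n^{1/k}$ that reads $kn$ intervals, at tolerances fixed in advance, and solves one linear program. In particular, $2n$ intervals give loss $2\sqrt n$, and $n\lceil\log_2n\rceil$ intervals give loss $4$.*

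*Proof:* Put $\rho=n^{1/k}$, $\eta_0=\rho\varepsilon/n$ and $K=2\rho$. Give every ladder $k$ members, so that $y_j=\varepsilon$. If $\inf(L)\ge-K\varepsilon$, Proposition 1 gives outcome (a).

Otherwise we have $z\in\mathcal C$ with $M(z)<-K\varepsilon$. Every $v\in\partial_\varepsilon F(x)$ has $e_j(v_j)\le\varepsilon=y_j$ for all $j$. Summing Proposition 2 gives

$$v\cdot z\le M(z)+n\eta_0+\rho\varepsilon=M(z)+K\varepsilon.$$

The right side is negative and independent of $v$, so (2.4) holds. ∎

## 3. FORTIFIED TESTS WITH CONSTANT LOSS

For any one $v\in\partial_\varepsilon F(x)$, at most $n/2^i$ variables have $e_j(v_j)\ge2^i\varepsilon/n$. Ladders of bounded average length would therefore reach $v$, if we knew which ones to make long. We shall let the solutions of (L) decide this.

Suppose $\Lambda_j$ has at least two members and $m_j(z_j)<\infty$. The top two intervals determine the slope

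$$s_j=\frac{\sigma_j(y_j,z_j)-\sigma_j(y_j/\rho,z_j)}{y_j-y_j/\rho}\ \ge0.\tag{3.1}$$

By concavity, this slope controls the intervals that have not been read. Put $\beta=(\rho-1)/\rho^2$.

**Proposition 3:** *For every $v_j$ with $e=e_j(v_j)<\infty$,*

$$v_jz_j\le\begin{cases}m_j(z_j)+\eta_0+\rho^2e&\text{if } s_j\le\rho^2,\\ m_j(z_j)+s_j(e-\beta y_j)&\text{if } s_j>\rho^2.\end{cases}$$

*Proof:* Drop the index $j$ and the argument $z_j$. By (2.5), $\sigma(y)\le m+y$. By concavity,

$$\sigma(\eta)\le\sigma(y)+s(\eta-y)\quad\text{for }\eta>0\text{ outside }(y/\rho,y).\tag{3.2}$$

Suppose $s\le\rho^2$. If $e\le y$, use Proposition 2. If $e>y$, then (3.2) gives

$$vz\le\sigma(e)\le m+y+\rho^2(e-y)\le m+\rho^2e.$$

Suppose $s>\rho^2$. For every $\eta>0$ we have $\sigma(\eta)\le\sigma(y)+s(\eta-y/\rho)$. This follows from monotonicity on $[y/\rho,y]$ and from (3.2) elsewhere. Now $vz\le\sigma(\eta)$ for all $\eta>e$, and $y\le sy/\rho^2$. Letting $\eta\downarrow e$, we obtain

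$$vz\le m+\frac{sy}{\rho^2}+s\Big(e-\frac y\rho\Big)=m+s(e-\beta y).\qquad∎$$

A variable with a large slope is a candidate for a longer ladder. We keep an account $A_j$ for it and add one tolerance whenever the account passes an integer. The scheme is modeled on the online primal–dual covering method of Buchbinder and Naor [4]. Here the quantity to be kept small is the number of increases of the $y_j$, rather than their sum.

Choose $\rho>1$, $a>0$ and an integer $k\ge2$, and put

$$K=\rho^2+a,\qquad \eta_0=\frac{a\varepsilon}{n},\qquad \bar y=\rho^{k-1}\eta_0,\qquad B=\frac{(2\rho-1)\rho^{3-k}}{(\rho-1)^2\,a}\,n.\tag{3.3}$$

The *adaptive test* starts with $Z=0\in R^n$ and all $A_j=0$, and repeats the following pass.

1. Give ladder $j$ the top $y_j=\bar y\rho^{\lfloor A_j\rfloor}$, and read any intervals not yet known. Solve (L). If $\inf(L)\ge-K\varepsilon$, return the vector $v$ of Proposition 1.
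2. Otherwise take any $z\in\mathcal C$ with $M(z)<-K\varepsilon$, and let $S=\{j\mid s_j>\rho^2\}$. If $S$ is empty, return $z$.
3. Let $\mu=\max_{j\in S}s_jy_j$. Put $\theta_j=s_jy_j/\mu$ for $j\in S$, and $\theta_j=0$ otherwise. Add $\theta_j$ to $A_j$ for each $j$, and add $z/\mu$ to $Z$. If $\sum_jA_j\ge B$, return $Z$.

**Theorem 2:** *For every problem* (P)*, the adaptive test has loss $K=\rho^2+a$, reads fewer than $kn+B$ intervals, and solves at most $\lceil B\rceil$ linear programs. In particular:*

*(i) Loss $10$ is attained with fewer than $3n$ intervals and at most $n$ linear programs. More generally, for $k\ge2$ it is attained with fewer than $(k+2^{2-k})n$ intervals and at most $\lceil2^{2-k}n\rceil$ linear programs.*

*(ii) Any loss $K>4$ is attained with fewer than $2n+6n/(K-4)$ intervals.*

*(iii) Any loss $K>1$ is attained with at most $c_Kn$ intervals, where $c_K$ depends only on $K$.*

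*Proof:* In Step 3 some $\theta_j$ equals 1, so there are at most $\lceil B\rceil$ passes. Intervals are read only while $\sum_jA_j<B$. Their number at such a time is $kn+\sum_j\lfloor A_j\rfloor<kn+B$. A return in Step 1 is correct by Proposition 1.

To justify the other two returns, let $v\in\partial_\varepsilon F(x)$ and write $e_j=e_j(v_j)$, so that $\sum_je_j\le\varepsilon$. In Step 2 every $m_j(z_j)$ is finite. Summing Proposition 3 and using $n\eta_0+\rho^2\varepsilon=K\varepsilon$, we get

$$v\cdot z\le[M(z)+K\varepsilon]+\sum_{j\in S}s_j(e_j-\beta y_j).\tag{3.4}$$

The bracket is negative and independent of $v$. If $S$ is empty, $z$ therefore satisfies (2.4).

Suppose the test returns $Z$. Mark the quantities of pass $t$ with a superscript $t$. Divide (3.4) by $\mu^t$ and sum over the passes. With the final values of the accounts, this gives

$$v\cdot Z\le-\gamma+\sum_je_j\sum_t\frac{\theta_j^t}{y_j^t}-\beta\sum_jA_j,\tag{3.5}$$

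where $\gamma>0$ does not depend on $v$.

In pass $t$, account $j$ traverses an interval $[A,A+\theta_j^t]$ of length at most 1, and $y_j^t=\bar y\rho^{\lfloor A\rfloor}$. Every $\alpha$ in this interval has $\lfloor A\rfloor\ge\max\{0,\lfloor\alpha\rfloor-1\}$. The intervals of different passes do not overlap, so

$$\sum_t\frac{\theta_j^t}{y_j^t}\le\frac1{\bar y}\int_0^\infty\min\{1,\rho^{1-\lfloor\alpha\rfloor}\}\,d\alpha=\frac{2\rho-1}{(\rho-1)\bar y}=\frac{\beta B}{\varepsilon}.$$

The middle term of (3.5) is thus at most $\beta B$. Since $\sum_jA_j\ge B$, we conclude that $v\cdot Z\le-\gamma$. Hence $Z\in\mathcal C$ satisfies (2.4).

For (i), take $\rho=2$ and $a=6$, so that $B=2^{2-k}n$. For (ii), take $\rho=k=2$ and $a=K-4$. For (iii), take $k=2$ and any $\rho>1$, $a>0$ with $\rho^2+a=K$. ∎

The one-dimensional nature of the $f_j$ was used only to make (L) a linear program and to extract $v$ from it. Suppose each $f_j$ is instead a closed proper convex function of a finite-dimensional block, as in [1]. Then (L) is a convex program, and (2.6) shows directly that $x$ is $K\varepsilon$-optimal when $\inf(L)\ge-K\varepsilon$. The other arguments are unchanged. Fewer than $3n$ of the sets $\partial_\eta f_j(x_j)$ therefore yield either an $\varepsilon$-descent direction or the conclusion that $x$ is $10\varepsilon$-optimal. No closedness condition is needed for this primal statement.

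## 4. ELEMENTARY DIRECTIONS AND RATES OF DESCENT

We first recover elementary steps. Every nonzero $z\in\mathcal C$ is a sum of at most $d$ elementary vectors that *conform* to $z$, meaning that each of their nonzero components has the sign of the corresponding component of $z$ [13]. It is known that one summand then secures its proportional share of any descent; see Hemmecke, Onn and Weismantel [10] and, for linear costs, De Loera, Hemmecke and Lee [7]. We need a slight extension of their argument.

**Proposition 4:** *Let $x$ be feasible, let $z\in\mathcal C$ satisfy $F(x)-F(x+z)=h>0$, and let $1\le p\le d$ be an integer. Then at most $p$ successive elementary steps from $x$, each strictly decreasing $F$, decrease it by at least $ph/d$.*

*Proof:* Write $z=z^1+\dots+z^r$ conformally, with $r\le d$. For $T\subset\{1,\dots,r\}$ let

$$H(T)=F(x)-F\Big(x+\sum_{i\in T}z^i\Big).$$

These values are finite, because each coordinate stays between $x_j$ and $x_j+z_j$. For a convex function of one variable, the increment over a given step does not decrease when the step is translated in its own direction. Hence $H$ is submodular. Telescoping gives

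$$\sum_{i\in T}[H(T)-H(T\setminus i)]\le H(T).$$

Start with the full set. Delete an index with the smallest bracket as long as $|T|>p$ or that bracket is nonpositive. A deletion of the first kind retains at least the fraction $1-1/|T|$ of $H(T)$, and one of the second kind loses nothing. At the end $|T|\le p$, $H(T)\ge ph/d$, and all brackets are positive. By submodularity, the steps $z^i$, $i\in T$, strictly decrease $F$ in any order. ∎

**Theorem 3:** *Let $K>1$, $\varepsilon>0$ and an integer $1\le p\le d$ be given, and let $x$ be feasible. From at most $c_Kn$ intervals, followed if necessary by one line search and $O(d^2)$ evaluations of $F$, one obtains either*

*(a) $v\in\mathcal D$ with $F(x)+G(v)\le K(d/p)\varepsilon$, or*

*(b) at most $p$ elementary steps, each strictly decreasing $F$, that together decrease it by more than $\varepsilon$.*

*For no subspace $\mathcal C$ can $K(d/p)$ be replaced by a number below $d/p$.*

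*Proof:* Apply Theorem 2(iii) with tolerance $d\varepsilon/p$. If it returns a direction, make the line search and apply Proposition 4.

For the last assertion, number the variables so that $x_1,\dots,x_d$ are coordinates on $\mathcal C$. There are finitely many elementary directions, so some $\kappa$ bounds all absolute ratios of nonzero components of an elementary vector. Take $N>1$. For $j\le d$ let $f_j(x_j)=-x_j/N^j$ on $[0,N^j]$, and $+\infty$ elsewhere. For $j>d$ let $f_j=0$. Then $F(0)-\inf(P)=d$.

Consider an elementary step $z$ between feasible points, and let $i\le d$ be the first index with $z_i\ne0$. Then $|z_i|\le N^i$ and $|z_j|\le\kappa N^i$ for all $j$, so the step gains at most $1+\kappa d/N$. With $\varepsilon=p(1+\kappa d/N)$, outcome (b) is impossible at $x=0$. Finally, $d/\varepsilon\to d/p$ as $N\to\infty$. ∎

For $p=1$, this is the alternative behind [15, Theorem 6], with $n$ replaced by a number arbitrarily close to $d$. It also shows that a test with constant loss must be allowed to return directions that are not elementary.

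Next we iterate the test.

**Theorem 4:** *Let $x^0$ be feasible, let $L\in R$, and suppose $0<\delta<\Delta=F(x^0)-L$. At most $\lceil(K+1)\ln(\Delta/\delta)\rceil$ calls of a test with loss $K$, each followed by at most one line search, produce a feasible $x$ such that either $F(x)\le L+\delta$, or a vector $v\in\mathcal D$ has been found with $F(x)+G(v)\le\delta$.*

*In particular, a feasible pair with $F(x^0)+G(v^0)=\Delta$ is improved to one with $F(x)+G(v)\le\delta$ in either of the following ways:*

*(i) in at most $\lceil5\ln(\Delta/\delta)\rceil$ iterations, each using one linear program and $n\lceil\log_2n\rceil$ intervals;*

*(ii) in at most $\lceil11\ln(\Delta/\delta)\rceil$ iterations, each using at most $n$ linear programs and fewer than $3n$ intervals.*

*Proof:* Maintain a feasible $x$ and a number $\ell$, initially $x^0$ and $L$. While $F(x)-\ell>\delta$, call the test with $\varepsilon=(F(x)-\ell)/(K+1)$. In case (a), replace $\ell$ by $-G(v)$. In case (b), lower $F(x)$ by more than $\varepsilon$ with a line search. In both cases $F(x)-\ell$ is multiplied by at most $K/(K+1)\le\exp(-1/(K+1))$. This proves the first assertion. For the others, take $L=-G(v^0)$ and use Theorem 1 or Theorem 2(i). ∎

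Letting $L\to-\infty$ and $\delta\downarrow0$ recovers the duality theorem of [15]: $\inf(P)=\sup(D)$ whenever (P) is feasible, and by symmetry whenever (D) is.

In network problems one would like the auxiliary linear programs to have small integral data. This can be arranged by using a ladder of step lengths in place of a ladder of tolerances. Steps restricted to powers of two are familiar from augmentation algorithms for integer programs [9]. Here every arc has its own ladder within a single linear program.

Consider flows in a directed graph with $q$ nodes and $n$ arcs, with prescribed net inflows and bounds $0\le x_j\le u_j$. Let each $f_j$ be convex on $[0,u_j]$, linear between consecutive integers, and given by an evaluation oracle. Assume that the inflows, the bounds and the values of the $f_j$ at integers are all integers of absolute value at most $W$, where $W\ge2$.

**Theorem 5:** *If such a problem is feasible, an optimal integral flow and certifying node prices can be obtained from $O(\log(nW))$ linear minimum-cost flow problems on the same nodes. Each has $O(n\log W)$ arcs and integral data bounded by $2W^2$, and is set up with $O(n\log W)$ evaluations.*

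*Proof:* One flow problem gives an integral feasible $x$. Let $\hat f_j$ interpolate $f_j$ linearly at $x_j$ and at those points $x_j\pm2^i$, $i\ge0$, that lie in $[0,u_j]$. Set it to $+\infty$ outside their convex hull. Then $\hat f_j$ is convex and $\hat f_j\ge f_j$.

Let $x^*$ be an optimal flow. It can be taken integral, since the breakpoints are integers. If $x_j^*\ne x_j$, let $b$ be the largest power of two not exceeding $|x_j^*-x_j|$. The midpoint of $x_j$ and $x_j^*$ lies between $x_j$ and the interpolation point at distance $b$ toward $x_j^*$. The chord of $f_j$ between these two interpolation points lies above $\hat f_j$ and below the chord between $x_j$ and $x_j^*$. Hence

$$\hat f_j\Big(\frac{x_j+x_j^*}2\Big)\le\frac{f_j(x_j)+f_j(x_j^*)}2.$$

The same holds trivially if $x_j^*=x_j$. Any flow minimizing $\sum_j\hat f_j$ therefore has at most half the error $F(x)-F(x^*)$.

To find such a flow, represent each piece to the right of $x_j$ by a forward arc, with its length as capacity and its slope as cost. Represent each piece to the left by a reverse arc, with its length as capacity and minus its slope as cost. By convexity, an integral minimum-cost circulation added to $x$ gives an integral minimizer. The lengths are powers of two and the slopes have absolute value at most $2W$. Multiplying the costs by the largest power of two not exceeding $W$ thus gives integers bounded by $2W^2$.

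The error is an integer, initially at most $2nW$, so it vanishes after $O(\log(nW))$ repetitions. In one further repetition the zero circulation is optimal. Undo the scaling of the optimal prices, and let $v_j$ be their difference across arc $j$. Complementary slackness for the unit pieces next to $x_j$ gives $v_j\in\partial f_j(x_j)$, which certifies optimality. ∎

A recent preprint of Wice [17, Theorem 2.1] solves linear minimum-cost flow with $m$ arcs, $q$ nodes and integral data bounded by $U$, prices included, in expected time $(m+q)\log^{O(1)}(q+U)$. With that theorem and unit-cost evaluations, Theorem 5 solves these convex problems exactly in expected time $(n+q)\log^{O(1)}(n+q+W)$. The almost-linear algorithm of Chen et al. [5] can also be substituted. Their own treatment of convex costs assumes computable self-concordant barriers, which Theorem 5 does not require.

## 5. THE NUMBER OF INTERVALS A TEST REQUIRES

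Write $\operatorname{gap}=F(x)-\inf(P)$. A test with loss $K$ ends by establishing either $\operatorname{gap}\le K\varepsilon$ or $\operatorname{gap}>\varepsilon$. We bound the cost of this decision alone, for deterministic tests that learn about the $f_j$ only through the intervals at $x$.

Take $x=0$ and $\varepsilon=1$. Any closed convex functions $e_j$ with minimum 0 arise in (2.1), by letting $f_j$ be the conjugate of $e_j$. The duality theorem then gives

$$\operatorname{gap}=\inf\Big\{\sum_je_j(v_j)\ \Big|\ v\in\mathcal D\Big\}.\tag{5.1}$$

We may therefore describe instances by the $e_j$. The intervals are their level sets.

**Theorem 6:** *Let $K\ge1$.*

*(i) Every deterministic test with loss $K$ reads at least $2n-K-2$ intervals on some instance, even one with $d=1$.*

*(ii) If the test chooses all its pairs $(j,\eta)$ before seeing any answer, then for $\mathcal C=R^n$ it reads at least*

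$$n\Big(\frac{\ln n}{\ln 2K}-2\Big)$$

*intervals.*

*Proof:* (i) Let $\mathcal C$ be spanned by $(1,\dots,1)$, so that $\mathcal D=\{v\mid\sum_jv_j=0\}$. Let $e^0$ be 0 on $(-\infty,-1]$ and $+\infty$ elsewhere. Begin by answering every request with $(-\infty,-1]$.

Call an index *open* if it has received no request, or just one, at a tolerance $\eta<1$. For an open index, define a function $e^+$ with domain $(-\infty,n-1]$. In the first case let it be zero there. In the second case let

$$e^+(w)=\max\{0,\ \eta+(1-\eta)(w+1)/n\}.$$

This function agrees with the answers given for that index, and $e^+(n-1)\le1$.

While an open index exists, the answers fit two instances. In one, all $e_j=e^0$, and the gap is infinite. In the other, one open index has $e^+$ instead, and the gap is at most 1. So the test cannot stop. Each request closes at most one index, so at some moment exactly one index $i$ is open. From then on, answer according to $e_i=e^+$ and $e_j=e^0$ for $j\ne i$. The gap is at most 1, so the test must conclude that it is at most $K$.

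Suppose that $h$ of the indices $j\ne i$ have received only one request by the end. These requests had $\eta\ge1$. For each such $j$, replace $e_j$ by $\max\{0,w+2\}$ on $(-\infty,-1]$, and $+\infty$ elsewhere. No answer changes. The only $v\in\mathcal D$ with a finite sum in (5.1) has $v_j=-1$ for all $j\ne i$, so the gap is now at least $h$. Thus $h\le K$, and the number of requests is at least $2(n-1)-K$.

(ii) Here $\operatorname{gap}=\sum_je_j(0)$. Fix $t\in(0,1]$. We claim that fewer than $1/t$ indices lack a requested tolerance in $[t,2Kt)$.

If not, select $\lfloor1/t\rfloor$ such indices. Give them $e_j(w)=t(w+1)$ on $[-1,0]$, and $+\infty$ elsewhere, and let the other $e_j$ vanish identically. The gap is at most 1. Choose $t'\in(0,t)$ above all requested tolerances smaller than $t$. Alter each selected function to the right of the point where it equals $t'$, so that it rises linearly to $2Kt$ at $w=0$. It remains convex, and no requested level set changes. The gap becomes $2Kt\lfloor1/t\rfloor>K$. The test cannot be correct on both instances, which proves the claim.

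Apply the claim to $t=(2K)^i/n$ for $0\le i\le r=\lfloor\ln n/\ln2K\rfloor$. The ranges $[t,2Kt)$ are disjoint, so the number of requests is at least

$$\sum_{i=0}^r n\big(1-(2K)^{-i}\big)\ge n(r-1)\ge n\Big(\frac{\ln n}{\ln 2K}-2\Big).\qquad∎$$

By (i), Rockafellar's loss $n$ is within 2 of the best that a deterministic test can attain with $n$ intervals. The loss remains of order $n$ with $(2-c)n$ intervals, for any fixed $0<c\le1$. By Theorem 2(ii), it drops to $4+6/c$ with $(2+c)n$ intervals. Thus, if $K\to\infty$ and $K=o(n)$, the least number of intervals for loss $K$ is $(2+o(1))n$. By (ii), the logarithm in Theorem 1 is necessary for constant loss when the tolerances are fixed in advance.
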